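# A Short Proof of Soundness and Evaluation-Free Completeness for a Corrected Simple Type Theory with Undefinedness, Quotation, and Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Farmer's logic Q₀ᵘᵠᵉ adds undefinedness, quotation, and evaluation to Andrews' type theory Q₀. Its main theorem says that its proof system is sound for all formulas and complete for evaluation-free ones. Read literally, the theorem holds for a trivial reason: the printed axioms are inconsistent. One of the causes is a liar paradox in the specification of substitution. We correct the axioms, justify each correction by a counterexample, and show that the corrected system has a model. We then give a short, self-contained proof of both halves of the theorem for the corrected system. The proof allows nonstandard constructions, languages of any cardinality, and hypotheses with free variables. The analysis of substitution takes two inductions, and the completeness proof needs no deduction theorem.

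**Keywords:** Church's type theory, undefinedness, quotation, evaluation, substitution, Henkin completeness.

## 1 Introduction

A logic with quotation and evaluation can describe both how an algorithm transforms expressions and what the transformation means. Farmer [5] designed such a logic, Q₀ᵘᵠᵉ, on top of Andrews' Q₀ [1]. His main theorem is that its proof system is sound (Theorem 9.2.1) and evaluation-free complete (Theorem 11.3.1). Two obstacles account for most of the length of his proof.

1. *Substitution is part of the logic.* It is performed by a constant, sub, which depends on the values of expressions as well as their form. In [5] its correctness rests on seven inductions (Lemmas 6.3.4, 7.3.1, 7.4.1, 7.5.1) and a study of semantically closed expressions. We let the substituted variable be undefined and argue by induction on the *result* of the substitution. Two inductions then suffice, and semantic closedness is never needed.

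2. *Quotation distinguishes constants from variables.* One therefore cannot simply replace a Henkin constant by a variable throughout a proof. In [5] the proof system is extended, and Andrews' conversion rules, deduction theorem, and transfinite construction are adapted to it. We leave the proof system alone and read a witness as an arbitrary fresh variable. One lemma about conditionals takes the place of the deduction theorem.

The axioms printed in [5] have no model. Section 11 shows this, and thereby proves the literal theorem in a few lines. The substance of the theorem lies in a consistent version of the system, so we work with corrected axioms, marking each change by †. The syntax, the semantics of expressions, and the rules of inference are unchanged.

**Main Theorem.** *For the corrected system, over any set of nonlogical constants:*

1. *If a formula A has a proof from a set ℋ of formulas, then A is valid in every normal general model of ℋ.*
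2. *If A and the members of ℋ are evaluation-free, and A is valid in every normal evaluation-free model of ℋ, then A has an evaluation-free proof from ℋ.*

In [5] the members of ℋ are required to be closed. We do not need that restriction, and we use no result from [1] or [5].

Sections 2–5 set out the language and its models, and section 6 treats substitution. Sections 7 and 8 give the proof system and prove part 1. Sections 9 and 10 prove part 2. Section 11 examines the printed system, and section 12 discusses related work.

## 2 Syntax

The *types* are generated from i (individuals), o (truth values), and ε (constructions) by forming function types αβ (from β to α) and pair types ⟨αβ⟩. Each type has denumerably many variables. There is an arbitrary set of nonlogical constants, together with these logical constants:

- Q of type oαα, ι of type α(oα) for α ≠ o, and pair of type ⟨αβ⟩βα;
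- the unary predicates var, con, ef, and wff^α and the binary predicate nf on ε (ef and nf are called eval-free and not-free-in in [5]);
- the *constructors* app, abs, cond, quot, and eval on ε, of arities 2, 2, 3, 1, and 2;
- the operations cleanse and sub on ε, of arities 1 and 3.

The table gives the *wffs*, their types, and the wff ℰ(A) of type ε that represents each wff A.

| Kind | Wff | Type | Representation |
|---|---|---|---|
| Variable | x_α | α | ⌜x⌝ |
| Constant | c_α | α | ⌜c⌝ |
| Application | G_αβ A_β | α | app ℰ(G) ℰ(A) |
| Abstraction | λx_β B_α | αβ | abs ℰ(x) ℰ(B) |
| Conditional | if P_o A_α B_α | α | cond ℰ(P) ℰ(A) ℰ(B) |
| Quotation | ⌜A⌝ | ε | quot ℰ(A) |
| Evaluation | e A_ε x_α | α | eval ℰ(A) ℰ(x) |

The variable in an evaluation only marks the type, and we write the evaluation as ⟦A⟧_α. We omit types that can be inferred. A *formula* is a wff of type o.

The *complexity* of a wff is the pair consisting of its number of evaluations outside quotations and its length. Such pairs are ordered lexicographically. A wff is *evaluation-free* if the first component is 0. For evaluation-free wffs, *free variable*, *closed*, and the substitution B[A/x] have their usual meanings, with quotations treated as constants.

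## 3 Semantics

We write #A for ℰ(A) regarded as a value, and call it the *code* of A. A *frame* is a family of nonempty sets D_α such that:

- D_o = {true, false};
- D_ε contains all codes, and possibly other, *nonstandard*, members;
- D_⟨αβ⟩ = D_α × D_β;
- D_αβ is a set of partial functions from D_β to D_α, all of them total if α = o.

An *interpretation* is a frame with a map J that sends each constant into the domain of its type. J(Q) must be the identity relation and J(pair) the pairing function. J(ι) must send each singleton predicate to its member and be undefined at all other predicates.

Let ∗ stand for "no value". The *default* of type α is false if α = o and ∗ otherwise. An *assignment* sends each variable into the domain of its type. A *partial assignment* may also send variables of types other than o to ∗. For any partial assignment φ, define V_φ by recursion on complexity:

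1. V_φ(x) = φ(x), V_φ(c) = J(c), and V_φ(⌜A⌝) = #A.
2. V_φ(G A) is V_φ(G)(V_φ(A)) if V_φ(G) is a function defined at V_φ(A), and is the default otherwise.
3. V_φ(λx_β B) is the partial function on D_β that sends d to V_{φ[x↦d]}(B) whenever this is not ∗.
4. V_φ(if P A B) is V_φ(A) if V_φ(P) is true, and is V_φ(B) otherwise.
5. V_φ(⟦A⟧_α) is V_φ(B) if V_φ(A) = #B for an evaluation-free B of type α, and is the default otherwise.

An interpretation is a *general model* if V_φ(A_α) ∈ D_α ∪ {∗} for all wffs A and all assignments φ. It is an *evaluation-free model* if this holds for evaluation-free A. These are the notions of [5]. Nothing is required of the values under other partial assignments, which may lie outside the frame.

A formula is *valid* in a model if it is true under every assignment. A *model of* ℋ is one in which all members of ℋ are valid.

## 4 Definitions and Abbreviations

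| Notation | Meaning |
|---|---|
| A = B (also A ≡ B for formulas) | Q A B |
| T; F | Q_ooo = Q_ooo; λx_o T = λx_o x_o |
| ∀x_α P | λy_α T = λx_α P, with y_α a fixed variable |
| ∧ | λx λy [λg [g T T] = λg [g x y]] |
| ⊃; ∼; ∨ | λx λy [x = [x ∧ y]]; Q F; λx λy ∼[∼x ∧ ∼y] |
| ∃x P; ∃₁x P | ∼∀x ∼P; ∃x [λx P = Q x] |
| A ≠ B; A↓; A↑ | ∼[A = B]; A = A; ∼[A↓] |
| A ≃ B | [A↓ ∨ B↓] ⊃ A = B |
| Ix P | ι[λx P] |
| ⊥_o; ⊥_α for α ≠ o | F; Ix_α [x ≠ x] |
| var^α; ef^α | λx [var x ∧ wff^α x]; λx [ef x ∧ wff^α x] |
| syn-closed | λx ∀y [var y ⊃ nf y x] |
| N(x, A) | nf ⌜x⌝ ⌜A⌝ |
| Pr_α(A) | ⟦quot A⟧_ε↓ ∧ ef^α A |

Only the last two rows are new. In both kinds of model the connectives and quantifiers have their usual meanings; for ∧, take g to be each of the two projections. A↓ says that A has a value, and A ≃ B says that V_φ(A) = V_φ(B), possibly with both equal to ∗. These facts do not depend on J(ι).

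A formula is *tautologous* if it is a substitution instance of a tautology in T, F, ∼, ∧, ∨, ⊃, and ≡.

## 5 Normal Models

### 5.1 Specifications

The *specifying axioms* are the following schemas, stated in compressed form with the numbering of [5, §6.1]. The letters a, b, c, v range over wffs of type ε. In S5 and S7–S9, a clause about a constructor application has the antecedent that this application is defined (for quot, that its argument is defined).

**S1.** ⌜A⌝ = ℰ(A).

**S2, S3.** var ⌜A⌝ if A is a variable, and ∼var ⌜A⌝ if it is not. Likewise for con and constants.

**S4.** The seven classes given by var, con, and the values of the five constructors are pairwise disjoint. Distinct variables have unequal quotations, as do distinct constants. Each constructor is injective. Finally, there is an induction axiom: a predicate that includes var and con and is closed under the constructors holds everywhere.

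**S5.** ef holds of whatever satisfies var or con, of every value of quot, and of no value of eval. It holds of a value of app or cond iff it holds of all the arguments, and of abs a b iff it holds of b.

**S6.** The predicates wff^α are pairwise disjoint, hold of the quoted variables and constants of type α, and are propagated by the constructors according to the formation rules. In particular, a↓ ⊃ wff^ε [quot a]. The following are undefined:

- app a b, if a has a nonfunction type, or a has type αβ and b does not have type β;
- abs a b, unless var a;
- cond a b c, if a does not have type o, or b and c have different types;
- eval a b, unless wff^ε a and var b.

**S7.** Clauses 1–9 have the antecedent var a.

- (1) ∼nf a a.
- (2, 3) nf a b, if var b ∧ a ≠ b or if con b.
- (4, 7) nf a holds of a value of app or cond iff it holds of all the arguments.
- (5, 8) nf a [abs a b] and nf a [quot b].
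- (6) a ≠ b ⊃ [nf a [abs b c] ≡ nf a c].
- (9†) If var^α c, then nf a [eval b c] ⊃ [syn-closed b ∧ ef^ε b ∧ ef^α ⟦b⟧_ε ∧ nf a ⟦b⟧_ε].
- (10†) [a↓ ∧ b↓ ∧ ∼var a] ⊃ nf a b.

**S8.**

- (1, 2, 6) cleanse fixes whatever satisfies var or con, and every value of quot.
- (3, 5) cleanse commutes with app and cond, up to ≃.
- (4) cleanse [abs a b] ≃ abs a [cleanse b].
- (7†) Let u be cleanse b. If var^β c and cleanse [eval b c] is defined, then
  cleanse [eval b c] ≃ if [syn-closed u ∧ ef^β ⟦u⟧_ε] ⟦u⟧_ε ⊥.

**S9.** Write s for sub a v. Clauses 1–9 have the antecedent wff^α a ∧ var^α v.

- (1†) s v ≃ cleanse a.
- (2, 3, 8) s fixes whatever else satisfies var or con, and every value of quot.
- (4, 7) s commutes with app and cond, up to ≃.
- (5†) s [abs v b] ≃ abs v [cleanse b].
- (6) If var c and v ≠ c, then s [abs c b] ≃ if [nf v b ∨ nf c a] [abs c [s b]] ⊥.
- (9†) Let u be s b. If var^β c and s [eval b c] is defined, then
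  s [eval b c] ≃ if [syn-closed u ∧ ef^β ⟦u⟧_ε] [s ⟦u⟧_ε] ⊥.
- (10) [wff^α a ∧ ∼var^α v] ⊃ [s b]↑.

### 5.2 Normal General and Evaluation-Free Models

A general model is *normal* if all specifying axioms are valid in it. An evaluation-free model is *normal* if the evaluation-free ones are. When a model is fixed, we use the name of a constant for its value.

**Lemma 5.2.1 (Codes).** *In a normal model of either kind:*

1. *The code of a compound wff is the value of the corresponding constructor at the codes of its parts. It is not the value of a constructor in any other way, and neither is the code of a variable or constant.*
2. *On codes, var, con, ef, and wff^α have their intended meanings.*
3. *Every member of D_ε satisfies var, satisfies con, or is a value of a constructor.*
4. *If var(a) and B is evaluation-free, then nf(a, #B) holds iff a is not the code of a free variable of B.*

**Proof.** By S1, ℰ(A) denotes #A. This and S2–S4 give part 1. Part 2 follows from S2, S3, S5, and S6 by induction on the wff, and part 4 follows in the same way from S7.1–7.8. The property in part 3 is defined by an evaluation-free abstraction, so it belongs to D_oε and the induction axiom applies to it. □

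**Proposition 5.2.2.** *Normal general models exist.*

**Proof.** Let D_ε be the set of codes, and let all function domains be full. Any interpretation on this frame is a general model. Give var, con, ef, and wff^α their intended meanings, and let each constructor be defined exactly when the result is the code of a wff. Then S1–S6 hold.

Interpret the nonlogical constants arbitrarily. Call a wff *plain* if it is closed, is evaluation-free, and has no occurrence of nf, cleanse, or sub outside quotations. The values of plain wffs are now determined.

Define nf, then cleanse, then sub, by recursion on the complexity of the wff coded by the last argument, reading S7–S9 as defining equations. At an evaluation, the clause asks for the value of the wff coded by b (in S7.9) or by u (in S8.7 and S9.9). If there is such a wff and it is plain, take the right side of the clause as the result. Otherwise take the default. Each recursive call concerns a proper part or, at an evaluation, an evaluation-free wff, so the recursion is well founded. The three evaluation clauses hold in both cases, and the others hold by construction. □

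## 6 Substitution

Fix a normal general model.

### 6.1 Properties of nf

**Lemma 6.1.1 (Not Free In).** *Suppose nf(#x, #B). Then V_{φ[x↦d]}(B) = V_φ(B) whenever φ is an assignment and φ[x↦d] is a partial assignment.*

**Proof.** We use induction on the complexity of B. The claim is immediate for constants, quotations, and abstractions on x. If B is a variable, it differs from x by S7.1. Applications, conditionals, and other abstractions follow from the induction hypothesis by S7.4, S7.7, and S7.6.

Let B be ⟦D⟧_α. Apply S7.9 at φ, with ⌜x⌝ for a and ⌜D⌝ for b. It shows that D is evaluation-free, that nf(#x, #D), and that nf(#x, V_φ(D)). By the induction hypothesis, D has the same value under φ and φ[x↦d]. If that value is #C with C evaluation-free of type α, apply the induction hypothesis to C. Otherwise both sides are the default. □

### 6.2 Properties of cleanse and sub

We treat cleanse as the empty substitution. Let σ be either empty or [x := A], where x and A have the same type.

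- If σ is empty, put s = cleanse and φσ = φ.
- If σ is [x := A], put s = sub(#A, #x, ·) and φσ = φ[x ↦ V_φ(A)].

Thus φσ is a partial assignment even when A has no value. Call b ∈ D_ε *tame* if b is a code or ef(b) holds.

**Lemma 6.2.1 (Substitution).** *If b is tame and s(b) = #C, then b = #B for a wff B of the same type as C, and V_φ(C) = V_{φσ}(B) for every assignment φ.*

**Proof.** If b is a code, let m(b) be the number of evaluations outside quotations in the wff it codes. Otherwise let m(b) = 0. We use lexicographic induction on m(b) and the length of C. We run the induction first for empty σ, so that this case is available when σ is nonempty.

By Lemma 5.2.1 and S5, the arguments of a tame value of app or cond, and the body of a tame value of abs, are tame with no larger m. Lemma 5.2.1(3) leaves four cases.

**Case 1:** b satisfies var or con, or is a value of quot. If σ is [x := A] and b = #x, then cleanse(#A) = #C. By the empty case, C has the type of A and V_φ(C) = V_φ(A) = V_{φσ}(x). Otherwise b = s(b) = #C. Then C is a constant, a quotation, or a variable that σ does not affect, and we take B = C.

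**Case 2:** b = app(b₁, b₂). Then #C = app(s(b₁), s(b₂)), so C is an application C₁C₂ with s(bᵢ) = #Cᵢ. The induction hypothesis gives B₁ and B₂, and we take B = B₁B₂. The argument for cond is the same.

**Case 3:** b = abs(c, b₁). By S6, var(c) holds. Hence #C = abs(c, s′(b₁)), where s′ is cleanse if σ is empty or c = #x, and s′ is s otherwise. So C is λy C₁ with c = #y and s′(b₁) = #C₁. The lemma for s′ and b₁ gives B₁, and we take B = λy B₁.

Let ψ = φ[y↦d] for an arbitrary d in the domain of y. We must show that

V_ψ(C₁) = V_{(φσ)[y↦d]}(B₁).

If σ is empty or y is x, then (φσ)[y↦d] = ψ and we are done. Otherwise the left side is the value of B₁ under ψ[x ↦ V_ψ(A)], and the right side is its value under ψ[x ↦ V_φ(A)]. Since s(b) is defined, S9.6 gives nf(#x, #B₁) or nf(#y, #A). Now apply Lemma 6.1.1. In the first case the value given to x is immaterial, and in the second V_ψ(A) = V_φ(A).

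**Case 4:** b is a value of eval. Then ef(b) fails, so b = #B for some B = ⟦D⟧_β. Fix φ and apply S8.7 or S9.9 at φ. Since s(b) is defined, the evaluation of s(#D) at type ε has a value z with ef^β(z). Moreover #C = z if σ is empty, and #C = s(z) otherwise.

Because that evaluation has a value, s(#D) = #E for some E with V_φ(E) = z. As m(#D) < m(b), the induction hypothesis gives V_{φσ}(D) = z.

Next, z = #B′ for a wff B′ of the same type as C with V_φ(C) = V_{φσ}(B′). This is trivial if σ is empty. Otherwise it is the induction hypothesis, since z is tame and m(z) = 0 < m(b). By ef^β(z), B′ is evaluation-free of type β. Therefore V_{φσ}(B) = V_{φσ}(B′) = V_φ(C). □

## 7 Proof System

### 7.1 Axioms

The numbering is that of [5, §8.1].

- **1†** N(x, G) ⊃ [[G T ∧ G F] ≡ ∀x [G x]].
- **2** A = B ⊃ [G A ≡ G B].
- **3†** [N(x, G) ∧ N(x, H) ∧ G↓ ∧ H↓] ⊃ [[G = H] ≡ ∀x [G x ≃ H x]].
- **4.1** [A↓ ∧ sub ⌜A⌝ ⌜x⌝ ⌜B⌝ = ⌜C⌝] ⊃ [λx B]A ≃ C.
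- **4.2** [λx x]A ≃ A.
- **4.3, 4.4, 4.9** A↓ ⊃ [λx B]A ≃ B, where B is a variable other than x, a constant, or a quotation.
- **4.5** [λx [G B]]A ≃ [[λx G]A] [[λx B]A].
- **4.6** A↓ ⊃ [λx λx B]A = λx B.
- **4.7†** [A↓ ∧ N(y, A)] ⊃ [λx λy B]A = λy [[λx B]A], where x and y are distinct.
- **4.8** [λx [if P B C]]A ≃ if [[λx P]A] [[λx B]A] [[λx C]A].
- **4.10** [λx B]x ≃ B.
- **5** Every tautologous formula.
- **6.1–6.3, 6.5–6.9** A↓, where A is respectively a variable, a constant, an application of type o, an abstraction, a conditional of type o, a quotation, an evaluation of type o, or ⟦⌜⌜B⌝⌝⟧_ε.
- **6.4** [G↑ ∨ A↑] ⊃ G A ≃ ⊥.
- **6.10** ∼ef^α a ⊃ ⟦a⟧_α ≃ ⊥.
- **6.11** ⊥_α↑, where α ≠ o.
- **7** A ≃ A.
- **8.1** ∃₁x P ≡ [Ix P]↓.
- **8.2** [∃₁x P ∧ sub ⌜Ix P⌝ ⌜x⌝ ⌜P⌝ = ⌜C⌝] ⊃ C.
- **9.1** [pair A B = pair C D] ≡ [A = C ∧ B = D].
- **9.2†** [N(x, A) ∧ N(y, A) ∧ A↓] ⊃ ∃x ∃y [A = pair x y], where x and y are distinct.
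- **10.1, 10.2** if T A B ≃ A and if F A B ≃ B.
- **10.3** ⟦if P a b⟧_α ≃ if P ⟦a⟧_α ⟦b⟧_α.
- **11.1, 11.2** ⟦⌜A⌝⟧_α = A, where A is a variable or constant of type α.
- **11.3†** [Pr_α(app a b) ∧ wff^αβ a] ⊃ ⟦app a b⟧_α ≃ ⟦a⟧_αβ ⟦b⟧_β.
- **11.4†** [Pr_βα(abs ⌜x⌝ b) ∧ N(x, b)] ⊃ ⟦abs ⌜x⌝ b⟧_βα ≃ λx_α ⟦b⟧_β.
- **11.5†** Pr_α(cond a b c) ⊃ ⟦cond a b c⟧_α ≃ if ⟦a⟧_o ⟦b⟧_α ⟦c⟧_α.
- **11.6** ⟦quot a⟧_ε↓ ⊃ ⟦quot a⟧_ε = a.
- **12** Every specifying axiom.

### 7.2 Rules of Inference and Proofs

**Rule 1.** From A ≃ B and C, infer the result of replacing one occurrence of A in C by B. The occurrence may not be inside a quotation, the variable following a λ, or the type-marking variable of an evaluation.

**Rule 2.** From P and P ⊃ C, infer C.

A *proof from* ℋ is a finite sequence of formulas, each of which is an axiom, belongs to ℋ, or follows from earlier ones by a rule. It is *evaluation-free* if all its formulas are.

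## 8 Soundness

### 8.1 Axioms and Rules of Inference

**Lemma 8.1.1.** *In a normal general model, every axiom is valid and both rules preserve validity.*

**Proof.** Axiom 12 holds by normality. Axioms 2, 4.2–4.6, 4.8–4.10, 5–7, 8.1, 9.1, 10, 11.1, and 11.2 are read off from sections 3 and 4. Here Axiom 6.10 uses Lemma 5.2.1(2), and both sides of Axioms 4.2, 4.5, and 4.8 are the default when A has no value.

*Axioms 1, 3, 4.7, and 9.2.* By Lemma 6.1.1, an antecedent N(x, A) ensures that the value of A stays fixed as x varies. Axioms 1, 3, and 9.2 then say that D_o has two members, that functions are determined by their values, and that D_⟨αβ⟩ consists of pairs. In Axiom 4.7, both sides send d to the value of B under φ[x ↦ V_φ(A)][y ↦ d].

*Axioms 4.1 and 8.2.* Under the antecedent of Axiom 4.1, Lemma 6.2.1 gives

V_φ(C) = V_{φ[x↦V_φ(A)]}(B) = V_φ([λx B]A).

Under the antecedent of Axiom 8.2, it shows that C has the truth value of P at the unique x satisfying P.

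*Axioms 11.3–11.6.* If ⟦quot a⟧_ε has a value, then quot a denotes a code. By Lemma 5.2.1(1), a denotes some #B, and the evaluation has the value of ⌜B⌝, which is #B. This proves Axiom 11.6.

It also shows that Pr_α(a) forces a to denote the code of an evaluation-free wff of type α. So in Axioms 11.3–11.5 the constructor application denotes the code of such a wff C. Its arguments denote the codes of the parts of C, which are evaluation-free and have the displayed types. Both sides therefore have the value of C. In Axiom 11.4 we also use that b denotes the same code as x varies, by Lemma 6.1.1.

*Rules.* If A ≃ B is valid, then V_φ(A) = V_φ(B) for all assignments φ. By induction on the surrounding wff, a replacement allowed by Rule 1 changes no value. Rule 2 is immediate. □

### 8.2 Soundness Theorem

**Theorem 8.2.1 (Soundness).** *In the corrected system, a formula with a proof from ℋ is valid in every normal general model of ℋ. In particular, F has no proof from the empty set.*

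**Proof.** Use Lemma 8.1.1 and induction on the proof. The last statement follows by Proposition 5.2.2. □

## 9 Some Metatheorems

Fix a set ℋ of evaluation-free formulas. In this section and the next, *provable* means having an evaluation-free proof from ℋ.

Axiom 5 and Rule 2 give all propositional reasoning. Axiom 7 and Rule 1 derive B ≃ A from A ≃ B, and A = B ⊃ A ≃ B is tautologous. Hence we may *rewrite* in either direction with a provable equation or quasi-equation. For formulas, P↓ is tautologous, and P ≃ P′ is tautologically equivalent to P ≡ P′.

### 9.1 Parameters

We introduce new constants called *parameters*. A *term* is an evaluation-free wff of the enlarged language in which no parameter occurs inside a quotation. Formulas are now terms of type o.

The parameters are introduced in stages 1, 2, …. At each stage, for every pair G, H of closed terms of a common type αβ that is available and not yet treated, we add a parameter p_{G,H} of type β. There are then parameters of every type.

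A *renaming* for a formula C is an injective, type-preserving map θ from the parameters of C to variables. Define:

> ⊩ C iff there is a finite set X of variables such that Cθ is provable for every renaming θ whose range avoids X.

If C has no parameters, ⊩ C just says that C is provable.

**Lemma 9.1.1.**

1. *⊩ is closed under Rules 1 and 2.*
2. *⊩ holds of all instances, by terms, of Axioms 2, 3, 4.2–4.10, 5, 6.1–6.7, 6.11, 7, 9, 10.1, and 10.2. Here parameters count as constants, and each antecedent N(y, A) is replaced by the side condition that y is not free in A.*

**Proof.** For part 1, take the union of the finite sets for the two premises. A renaming for the conclusion that avoids this union extends to the parameters of both premises, still avoiding it. The renamed inference is an instance of the same rule.

For part 2, we first show that N(y, A) is provable if A is a parameter-free term in which y is not free. By S1 and rewriting, the quotation of a compound wff provably equals the corresponding constructor applied to the quotations of its parts. By Axiom 6.7 this application is provably defined. The claim now follows from S7.2–7.8 by induction on A, with S2–S4 supplying the remaining antecedents.

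Given an instance, let X consist of its variables. Renaming preserves the side conditions, so it gives an axiom with some provable antecedents removed. For a parameter, Axioms 4.4 and 6.2 become Axioms 4.3 and 6.1. □

### 9.2 Beta-Reduction and Conditionals

A *name* is a closed term M with ⊩ M↓. Parameters and closed formulas are names.

**Lemma 9.2.1 (Beta-Reduction).**

1. *If ⊩ A↓, and A is closed or B contains no abstraction, then ⊩ [λx B]A ≃ B[A/x].*
2. *If ⊩ C and M is a name, then ⊩ C[M/x].*
3. *If ⊩ ∀x C, then ⊩ C.*
4. *If ⊩ C, then ⊩ ∀x C.*

**Proof.** Part 1 is an induction on B. Apply whichever of Axioms 4.2–4.9 matches B, and rewrite with the induction hypothesis. The side condition of Axiom 4.7 holds because A is then closed.

Since T contains no abstraction, part 1 gives ⊩ [λz T]A for every variable z whenever ⊩ A↓. For part 2, rewrite [λx T]M to [λx C]M and apply part 1. For part 3, rewrite [λy T]x to [λx C]x and apply Axiom 4.10.

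For part 4 it suffices to show ⊩ ∀x T, since we can then rewrite the body T to C. Let y be the fixed variable in the definition of ∀. Axioms 3 and 6.5 give

⊩ ∀x T ≡ ∀y [[λy T]y ≃ [λx T]y].

By part 1 the right side rewrites to ∀y T. This is the formula [λy T]↓, an instance of Axiom 6.5. □

**Lemma 9.2.2 (Conditionals).** *Let P, A, B be closed, let K be a formula, and write K(A) for K[A/x].*

1. *⊩ P ⊃ [K(if P A B) ≡ K(A)] and ⊩ ∼P ⊃ [K(if P A B) ≡ K(B)].*
2. *⊩ A ≃ B ⊃ [K(A) ≡ K(B)].*
3. *There is a name M with ⊩ A↓ ⊃ M ≃ A.*

**Proof.** *Part 1.* Let G be λw K(if w A B), with w a new variable of type o. Axiom 2 gives ⊩ P ⊃ [G P ≡ G T] and ⊩ ∼P ⊃ [G P ≡ G F]. Rewrite with Lemma 9.2.1(1) and Axioms 10.1 and 10.2.

*Part 2.* Let P be A ≃ B, and let Z be if P A B. Part 1 for the formula x ≃ B, together with Axiom 7, shows that both P and ∼P imply Z ≃ B. Hence ⊩ Z ≃ B. Part 1 for K gives ⊩ P ⊃ [K(Z) ≡ K(A)], and we rewrite K(Z) to K(B).

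*Part 3.* Let M be if [A↓] A p, with p a parameter. Part 1 for the formula x↓ gives ⊩ M↓. Part 1 for the formula x ≃ A gives the required implication. □

**Lemma 9.2.3 (Extensionality).** *Let P, G, H be closed, and let p be a parameter that occurs in none of them. If ⊩ P ⊃ G p ≃ H p, then ⊩ [P ∧ G↓ ∧ H↓] ⊃ G = H.*

**Proof.** Let X be a finite set for the hypothesis, and choose a variable z ∉ X of the type of p. Let E be G z ≃ H z. Every renaming for P ⊃ E that avoids X ∪ {z} extends by p ↦ z, so ⊩ P ⊃ E. By Lemma 9.2.1(4), ⊩ ∀z [P ⊃ E].

Since P tautologically implies P ≃ T, Lemma 9.2.2(2) gives ⊩ P ⊃ ∀z [T ⊃ E]. Rewrite T ⊃ E to E and apply Axiom 3. □

## 10 Completeness

### 10.1 Extension Lemma

The *witness formula* of the parameter p = p_{G,H} is

[G↓ ∧ H↓ ∧ G p ≃ H p] ⊃ G = H.

**Lemma 10.1.1 (Extension Lemma).** *Let A₀ be a closed, parameter-free, evaluation-free formula that is not provable. There is a set Γ of closed formulas such that:*

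1. *Γ contains ∼A₀, every witness formula, and every closed C with ⊩ C.*
2. *Γ is closed under tautological consequence among closed formulas, and contains exactly one of C and ∼C for each closed C.*

**Proof.** Call a set *consistent* if ⊩ ∼P holds for no finite conjunction P of its members. The set {∼A₀} is consistent.

Suppose that adding the witness formulas destroys consistency, and take a minimal finite set of them that does so. Among these, let W be one whose parameter p = p_{G,H} was introduced at the latest stage. Let P be the conjunction of ∼A₀ and the others. Then p does not occur in P, G, or H, and ⊩ P ⊃ ∼W. That is,

⊩ P ⊃ [G↓ ∧ H↓ ∧ G p ≃ H p ∧ G ≠ H].

Lemma 9.2.3 now gives ⊩ ∼P, contrary to minimality.

By Zorn's lemma, ∼A₀ and the witness formulas lie in a maximal consistent set Γ. The remaining properties follow from maximality by propositional reasoning. □

### 10.2 Henkin's Theorem

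**Theorem 10.2.1.** *For A₀ as in Lemma 10.1.1, there is a normal evaluation-free model of ℋ in which A₀ is false.*

**Proof.** Take Γ from the lemma. For closed terms, write A ≈ B if A ≃ B belongs to Γ, and call A *defined* if A↓ belongs to Γ.

**Step 1: Properties of ≈.** By Lemma 9.2.2(2), replacing a closed term by an ≈-related one preserves membership in Γ. With Axiom 7, this makes ≈ an equivalence relation that respects application and definedness. We need six further facts.

(a) All undefined terms of a type are equivalent. If A is defined, then A ≈ B iff A = B belongs to Γ. Formulas are defined, and two formulas are equivalent iff both or neither belong to Γ. These statements follow propositionally from the definition of ≃. Each defined term is equivalent to a name, by Lemma 9.2.2(3).

(b) If G or A is undefined, then G A is undefined or, if it is a formula, is not in Γ. This follows from Axioms 6.4 and 6.11.

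(c) If G and H are defined and G M ≈ H M for all names M, then G ≈ H. This follows from the witness formula of p_{G,H}.

(d) A closed formula ∀x C is in Γ iff C[M/x] is in Γ for all names M. Indeed, ∀x C is an equation between two abstractions, so (c), the compatibility of ≈ with application, and Lemma 9.2.1(1) apply.

(e) Every defined term of a pair type is equivalent to pair M M′ for some names M and M′, by Axiom 9.2 and (d). By Axiom 9.1, each such term is defined and determines M and M′ up to ≈.

(f) If ⌜A⌝ ≈ ⌜B⌝, then A and B are the same wff. To see this, note that ℰ(A) = ℰ(B) is in Γ by S1. By S2–S4, A and B are of the same kind, and are identical if they are variables or constants. Otherwise use the injectivity axioms of S4 and induction on the length of A.

**Step 2: The frame.** Put v(A) = ∗ for undefined A. By recursion on α, we define v on the defined terms of type α so that v(A) = v(B) iff A ≈ B. We let D_α be the set of these values.

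- At type i, v(A) is the equivalence class of A.
- At type o, v(A) is true iff A ∈ Γ.
- At type ε, v(A) is #B if A ≈ ⌜B⌝ for some wff B. Otherwise it is the class of A, taken to be distinct from all codes. This is unambiguous by (f), and every code occurs by Axiom 6.7.
- At a function type, v(G) is the partial function that sends v(M) to v(G M) whenever the latter is not ∗. It determines G up to ≈ by (c). It is total if the result type is o.
- At a pair type, v(A) is ⟨v(M), v(M′)⟩, where A ≈ pair M M′. By (e) this is unambiguous and every pair occurs.

Each D_α is nonempty because there are parameters of every type, so we have a frame. Put J(c) = v(c), using Axiom 6.2. For a name M, the terms Q M and pair M are defined, by (b) and (e). Hence J(Q) is the identity relation by (a), and J(pair) is the pairing function. We check J(ι) in Step 4.

**Step 3: The valuation.** Given an assignment φ, choose for each variable x a name with value φ(x). For a parameter-free term B, let B^φ be the result of substituting these names for its free variables. We claim that, for every such choice,

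V_φ(B) = v(B^φ).

The proof is by induction on B. Variables, constants, and quotations are immediate. Applications follow from the definition of v and from (b). Conditionals follow from Lemma 9.2.2(1), which shows that a closed conditional is equivalent to the branch that Γ selects.

For an abstraction, [λx C]^φ is defined by Axiom 6.5. For any name M, Lemma 9.2.1(1) gives

[λx C]^φ M ≈ C^{φ[x↦v(M)]},

where M is the name chosen for x on the right. By the induction hypothesis, v([λx C]^φ) is therefore the function V_φ(λx C). This proves the claim.

It follows that the values of evaluation-free wffs lie in the frame and that A₀ is false. If C is provable, then ⊩ C^φ by Lemma 9.2.1(2), so C is valid. In particular, the members of ℋ and all evaluation-free axioms are valid.

**Step 4: Descriptions.** Let g and x be variables of types oα and α, with α ≠ o, and let D be Ix [g x]. Under φ, D denotes the result of applying J(ι) to φ(g). By Axiom 8.1, D has a value exactly when φ(g) is a singleton.

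Parts 1 and 2 of Lemma 5.2.1 are available, since their proofs do not involve J(ι). By S8.1–8.4, cleanse(#D) = #D. Hence S9.4, S9.2, and S9.1 give

sub(#D, #x, #[g x]) = app(#g, cleanse(#D)) = #[g D].

So Axiom 8.2 makes g D true whenever φ(g) is a singleton. Thus J(ι) is as required, and we have a normal evaluation-free model of ℋ. □

### 10.3 Evaluation-Free Completeness Theorem

**Theorem 10.3.1 (Evaluation-Free Completeness).** *In the corrected system, let A and the members of ℋ be evaluation-free formulas of the original language. If A is valid in every normal evaluation-free model of ℋ, then A has an evaluation-free proof from ℋ.*

**Proof.** A universal closure of A is valid in the same models, so it is provable by Theorem 10.2.1. Remove its quantifiers by Lemma 9.2.1(3). □

Theorems 8.2.1 and 10.3.1 together are the Main Theorem.

**Note 1 (Further Axioms).** Because ℋ is arbitrary, both theorems persist if any set of formulas is added to the specifying axioms. For soundness, put those formulas into ℋ. For completeness, put the evaluation-free ones into ℋ. Both theorems also persist if we restore any printed instance of a † axiom that is valid in all normal general models.

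## 11 The System as Printed

We refer to the version of [5] dated 1 December 2016.

### 11.1 The Literal Theorem

**Proposition 11.1.1.** *With the axioms as printed in [5], no model is normal and every evaluation-free formula has an evaluation-free proof. Hence the printed soundness and evaluation-free completeness theorems both hold.*

**Proof.** The printed S7.10 is ∼var a ⊃ nf a b. Together with S2 it yields nf ⌜Q_ooo⌝ ⊥_ε. This formula is false in every model, since ⊥_ε has no value. Axioms 6.4 and 6.11 rewrite it to F, and F ⊃ A is tautologous for every formula A. □

### 11.2 A Liar Paradox

Repairing S7.10 is not enough. In [5], S7.9 is an equivalence, and S8.7 and S9.9 do not assume that their left sides are defined. Each of these clauses lets an evaluation-free wff inspect its own value, so Tarski's argument [14] applies.

**Proposition 11.2.1.** *In every normal general model in the sense of section 5, each of the printed schemas S7.9, S8.7, and S9.9 has an invalid instance.*

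**Proof.** Let x be a variable of type o. For the three schemas respectively, let R(b) be

nf ⌜x⌝ b,  cleanse b = ⌜T⌝,  sub ⌜x⌝ ⌜x⌝ b = ⌜T⌝.

By induction, cleanse and sub(#x, #x, ·) fix the code of every evaluation-free wff. Thus in all three cases R is false at #x and true at #T. Define

Δ = λz_ε [if R(eval [app z [quot z]] ⌜x⌝) ⌜x⌝ ⌜T⌝],  L = Δ ⌜Δ⌝.

The wff L is closed and evaluation-free, and syn-closed(#L) holds by Lemma 5.2.1(4). Let ℓ be the code of the evaluation e L x. Since app(#Δ, quot(#Δ)) = #L, the value of L is #x if R holds at ℓ, and is #T otherwise. So R has opposite truth values at ℓ and at the value of L. The printed schema, with ⌜L⌝ for b and ⌜x⌝ for c, requires these truth values to agree. □

**Note 2 (Existence of Models).** The argument refutes the claim in [5, Corollary 6.2.3] that normal models exist, even after S7.10 is repaired. The recursion used there consults the values of wffs that may contain the constant being defined. Proposition 5.2.2 avoids this by consulting only plain wffs.

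### 11.3 The Remaining Corrections

The table accounts for the other † clauses. In the rows for axioms, the given instance of the printed schema is invalid in every normal general model. The variables x and y have type o.

| Clause | Printed form | Counterexample |
|---|---|---|
| S9.1 | = in place of ≃ | It makes cleanse ⌜⟦z_ε⟧_o⌝ defined, contrary to S8.7. |
| S9.5 | cleanse a in place of cleanse b | With Axiom 4.1 it yields [λx λx F]T ≃ λx T. |
| Axiom 1 | no antecedent N | G = Q x |
| Axiom 3 | no antecedents N | G = Q x, H = λy T |
| Axiom 4.7 | also applies if the outer variable is not free in B | B = T, A = if y z_i ⊥_i, with y true |
| Axiom 9.2 | no antecedents N, and x may be y | A = pair [∼x] y; or A = pair T F when x is y |
| Axiom 11.3 | no antecedent Pr | a = ⌜∼⌝, b = ⊥ |
| Axiom 11.4 | no antecedent Pr | b = ⊥ |
| Axiom 11.5 | no antecedent Pr | a = b = ⌜T⌝, c = ⊥, α = o |

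We have also normalized misprinted type subscripts. In particular, in Axiom 4.5 the type of x is unrelated to the type of the body, as in [1].

## 12 Conclusion

### 12.1 Summary of Results

The main theorem of [5] holds trivially for the printed system. It also holds, with arbitrary sets of hypotheses of the appropriate kind, for a corrected system that has models.

Soundness rests on Lemmas 6.1.1 and 6.2.1. Completeness rests on beta-reduction for names and the lemma on conditionals. It uses sub only once, in a calculation inside the term model.

The corrections have a cost. S7.9†, S8.7†, and S9.9† say what follows when nf holds of an evaluation, or when cleanse or sub is defined on one. They never assert that this happens. Proposition 11.2.1 shows that some weakening of these clauses is unavoidable.

### 12.2 Related Work

The logic and the theorem are due to Farmer [5]. We know of no other proof for Q₀ᵘᵠᵉ, and of no earlier report of the defects in section 11. Farmer's later logic CTT_qe [6] has analogous theorems and has been implemented [4]. It is a different logic, with no undefined expressions, no quotations of evaluations, and no substitution constant. Section 11 makes no claim about it.

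Our term model is Henkin's [11]. The extensionality witnesses and the derivation of beta-reduction from its special cases follow Andrews [1], and the treatment of undefined terms follows Farmer [7]. Henkin completeness has recently been mechanized for Q₀ [10] and for a natural deduction calculus [3], in both cases without undefinedness or quotation.

Several smaller devices are also borrowed. Witnesses indexed by expressions and added in stages are Shoenfield's special constants [13]. The definition of ⊩ uses cofinite quantification in the manner of Aydemir et al. [2]. Variables that may lack a value are familiar from Scott's logic of existence [12]. Liar sentences built with the evaluation operator appear in [8, 9]. The one in section 11.2 contains no evaluation, so restricting that operator does not block it.

### 12.3 Future Work

The model of Proposition 5.2.2 satisfies the printed evaluation clauses whenever the wff to be evaluated is plain. By Note 1, instances valid in that model can be added as specifying axioms without losing either theorem or consistency. It remains to find a convenient recursive set of such instances that supports the applications in [5, §12].
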